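# The Price of Successive Decoding and of Its Order in Battery-Limited NOMA with Continuous Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplink non-orthogonal multiple access (NOMA) schedulers commonly use successive interference cancellation (SIC) and decode the best channel first. We ask how many packets this receiver loses against joint decoding, when packets have deadlines and each of $m$ devices spends one battery over $k$ frames. We assume a single-antenna base station, continuous powers, and at most $M$ devices per resource block. If the decoding orders can be chosen, then an offline SIC schedule loses at most one packet per device, however long the horizon, and we find the exact worst case. If the order must follow the channel gains, then the loss can be much larger. When each packet uses one resource block and batteries differ by a factor of at most $\Delta$, the worst-case ratio is $\Theta(\min\{M,\,1+\lg\Delta+\lg\lg 2k\})$. In this model, with one frame, equal batteries and $M\ge3$, it is exactly $3$, and an online algorithm attains it. When packets can be split among resource blocks, it is exactly $m$ for every $M\ge2$.

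**Index Terms:** Internet of things, NOMA, successive interference cancellation, decoding order, capacity region, competitive algorithms.

## I. Introduction

An Internet of things (IoT) network is judged by the number of packets that it delivers on time from devices with small batteries. NOMA raises this number by letting several devices share a resource block (RB). The base station (BS) usually separates them by SIC, in decreasing order of channel gain.

For the sum-rate, this receiver costs nothing, because SIC attains the sum capacity in every order. That argument does not apply to the number of served devices (NSD), counted once per delivered packet, since a packet that misses its rate is lost entirely.

Mlika and Cherkaoui [1] formulated NSD maximization with deadlines and batteries as the grouping and power allocation (GPA) problem. They compare their algorithms with the best schedule for the same receiver. In this paper, we ask how far that benchmark is from what the channel allows. We also separate the loss caused by decoding successively from the loss caused by the order.

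### A. Related Work

In [1], the authors prove NP-hardness results for GPA and give a $2$-competitive algorithm for one frame with on–off powers. In [2], they study the variant with one RB per packet. In [3], the NSD is maximized for pairs of devices through independent sets. These works do not compare SIC with joint decoding.

In [4] and [5], the authors characterize the capacity region of parallel Gaussian multiple access channels. The polymatroid structure in [5] shows that SIC attains the vertices, in an order given by Lagrange multipliers. Other points can be reached by time sharing or by rate splitting [6]. In [7], the authors observe that channel-based orders are suboptimal in multicarrier NOMA, and they time-share among orders when multipliers coincide. These are the closest works to ours. They enrich SIC until it reaches the whole region, whereas we bound what is lost with one codeword per device and one order in each RB. In [8], the number of users supported at a minimum rate is studied asymptotically under random fading.

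We borrow ideas from scheduling and fair division. Lemma 2 is an exponential version of an averaging argument for completion-time relaxations [9], [10]. Rounding a vertex whose support is nearly a forest goes back to [11], and cancelling cycles of trades is used in [12]. The final charging step of Theorem 3 and the two-slot adversary of Theorem 4 follow [1].

We know of no earlier worst-case comparison of these receivers for the NSD with batteries shared across RBs.

### B. Contributions

With continuous powers, we prove the following.

- If the orders can be chosen, then every joint-decoding schedule becomes an SIC schedule after deleting at most one packet per device. Out of $N$ packets, exactly $\max\{\lceil N/2\rceil,N-m+1\}$ can be guaranteed when $M\ge 2$.
- For one frame, one RB per packet and equal batteries, we give an online algorithm that uses the gain order and is $3$-competitive against offline joint decoding. For $M\ge3$, no offline algorithm using the gain order has a better ratio.
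- For one RB per packet, we determine the price of the gain order up to absolute constants, for all $M$, $k$ and $\Delta$.
- For split packets and $M\ge2$, we show that the gain order may serve only one device where another order serves all $m$.

**Table I. Worst-case ratio of joint decoding to SIC**

| Order | Packets | Conditions | Ratio |
|---|---|---|---|
| Chosen | One RB or split | $M\ge2$ | $2$, with at most one packet lost per device |
| Gain | One RB | $k=\Delta=1$, $M\ge3$ | $3$, attained online |
| Gain | One RB | None | $\Theta(\min\{M,1+\lg\Delta+\lg\lg2k\})$ |
| Gain | Split | $M\ge2$ | $m$, even if $k=\Delta=1$ |

### C. Organization

Sections II and III define the model and the question. Section IV treats chosen orders. Section V gives the online algorithm, Section VI treats the gain order in general, and Section VII concludes.

### D. Notations

We write $[n]=\{1,\dots,n\}$ and $\lg=\log_2$. For a vector $x$ and a set $\mathbb T$, we write $x(\mathbb T)=\sum_{i\in\mathbb T}x_i$. All constants in asymptotic notation are absolute.

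## II. System Model

We use the network of [1]. It has a single-antenna BS, $m$ devices, and $k$ frames of $n$ unit slots. Each slot is an RB $u$ of bandwidth $W$. In frame $t$, device $i$ has at most one packet. The packet has $L_i^t>0$ bits and a *window* of slots of that frame, from its arrival to its deadline.

The gain of device $i$ in RB $u$ is $g_{iu}\ge0$, and the noise power is $1$. The battery of device $i$ is $\bar e_i>0$, and $\Delta$ is an upper bound on $\max_i\bar e_i/\min_i\bar e_i$.

A *schedule* chooses real rates $r_{iu}\ge0$, normalized by $W$, and real powers $p_{iu}\ge0$. Only the devices in $\mathbb A_u=\{i:r_{iu}>0\}$ transmit in RB $u$. We require
$$|\mathbb A_u|\le M\quad\text{for all }u,\qquad \sum_u p_{iu}\le\bar e_i\quad\text{for all }i. \tag{1}$$
A packet is *served* if its rates over its window sum to at least $L_i^t/W$. This is the *split-packet model*. In the *short-packet model*, a served packet uses exactly one RB, at rate $L_i^t/W$, as in [1, Sec. V] and [2].

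Let $q_{iu}=p_{iu}g_{iu}$ be the received power. We drop the index $u$ when the RB is fixed. We compare three receivers.

**Joint decoding.** Every RB satisfies
$$q(\mathbb T)\ge 2^{r(\mathbb T)}-1\quad\text{for all }\mathbb T\subseteq\mathbb A. \tag{2}$$
The capacity region of parallel Gaussian multiple access channels is the union, over power allocations, of the sums of these regions [4], [5]. This fact motivates the benchmark, but our proofs use only (2).

**SIC.** Every RB has a linear order $\prec$, where $i'\prec i$ means that $i'$ is decoded after $i$. We say that $i'$ is *below* $i$. We require
$$q_i\ge(2^{r_i}-1)\Bigl(1+\sum_{i'\in\mathbb A,\ i'\prec i}q_{i'}\Bigr)\quad\text{for all }i\in\mathbb A. \tag{3}$$

**Gain order.** This is SIC in which $i'\prec i$ implies $g_{i'}\le g_i$. Ties are broken by any fixed rule. Apart from ties, this receiver with split packets gives problem (P1) of [1].

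## III. Problem Formulation

Let $\mathrm{OPT}_J$, $\mathrm{OPT}_S$ and $\mathrm{OPT}_G$ be the largest numbers of served packets under the three receivers, in the same packet model. We seek the worst-case gaps among them, over instances with $\mathrm{OPT}_J>0$ and any number of slots.

We first rewrite (3). Consider one RB, positive rates $r_i$, and positive *caps* $Q_i$ on the received powers. A set $\mathbb A$ is *feasible in the order* $\prec$ if (3) has a solution with $q_i\le Q_i$. The *load* of $i$ in $\mathbb A$ is $r(\{i'\in\mathbb A:i'\preceq i\})$. The *ceiling* of $i$ is
$$c_i=\lg\frac{Q_i}{1-2^{-r_i}}.$$

**Lemma 1.** *The coordinatewise smallest solution of (3) is*
$$q_i=(2^{r_i}-1)\,2^{r(\{i'\in\mathbb A:\ i'\prec i\})}. \tag{4}$$
*Hence $\mathbb A$ is feasible if and only if the load of each of its devices is at most that device's ceiling.*

*Proof.* Let $\mathbb B$ be the set of devices of $\mathbb A$ below $i$. Inequality (3) says that $1+q(\mathbb B\cup\{i\})\ge2^{r_i}(1+q(\mathbb B))$. Induction from the bottom gives $1+q(\mathbb B)\ge2^{r(\mathbb B)}$. So every solution is at least (4), and (4) satisfies (3) with equality. The right side of (4) equals $(1-2^{-r_i})2^{\text{load}}$, which gives the last claim. ∎

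Condition (3) passes to subsets, so the same induction shows that (3) implies (2). Therefore $\mathrm{OPT}_G\le\mathrm{OPT}_S\le\mathrm{OPT}_J$.

**Remark 1 (Devices as jobs).** Lemma 1 turns an RB into a single machine, with processing times $r_i$ and due dates $c_i$. With a chosen order, maximizing the NSD in one RB is the problem of Moore [13]. The gain order imposes the sequence of the jobs, and the batteries couple the due dates on different machines.

## IV. Chosen Orders and the Offline Scenario

### A. The Case of One RB

**Lemma 2.** *Suppose that $Q(\mathbb T)\ge2^{r(\mathbb T)}-1$ for all $\mathbb T\subseteq\mathbb B$. Then $\mathbb B$ can be partitioned into two sets, possibly empty, each of which is feasible in some order.*

*Proof.* We use induction on $|\mathbb B|$, the empty case being trivial. Let $R=r(\mathbb B)$ and $s(x)=2^{x/2}-2^{-x/2}$. The function $s$ is convex on $[0,\infty)$ and vanishes at $0$, so it is superadditive. Thus
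$$\sum_{i\in\mathbb B}(2^{r_i}-1)2^{(R-r_i)/2}=2^{R/2}\sum_{i\in\mathbb B}s(r_i)\le2^{R/2}s(R)=2^R-1\le Q(\mathbb B).$$
Some $i$ therefore has $Q_i\ge(2^{r_i}-1)2^{(R-r_i)/2}$. Partition $\mathbb B\setminus\{i\}$ by induction. One part has total rate at most $(R-r_i)/2$. By Lemma 1, we can put $i$ on top of that part. ∎

### B. The Case of Many RBs and Frames

Applying Lemma 2 to each RB separately may discard half of the transmissions in every RB. With split packets, it may even damage every packet. We avoid this by first moving energy between RBs until the conflicts form a forest.

**Theorem 1.** *In either packet model, let $\mathbb S$ be the set of packets served by a joint-decoding schedule.*

*(a) Some SIC schedule serves all of $\mathbb S$ except at most one packet per device, and at most $m-1$ packets in total.*

*(b) The devices can be partitioned into two classes such that, for each class, some SIC schedule serves all of its packets in $\mathbb S$.*

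*In these schedules, the served packets keep their RBs and rates.*

*Proof.* Fix the rates of the given schedule. By (2), $g_{iu}>0$ whenever $i\in\mathbb A_u$. Put $f_u(\mathbb T)=2^{r_u(\mathbb T)}-1$. Consider the following linear program in the variables $q_{iu}$, $i\in\mathbb A_u$:
$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i,u}q_{iu}/g_{iu}\\
\text{subject to}\quad&q_u(\mathbb T)\ge f_u(\mathbb T)&&\text{for all }u\text{ and }\mathbb T\subseteq\mathbb A_u,\\
&\textstyle\sum_u q_{iu}/g_{iu}\le\bar e_i&&\text{for all }i.
\end{aligned}\tag{5}
$$
Its feasible region is nonempty and bounded. Let $q$ be an optimal vertex.

*Step 1: Layers.* Fix an RB, and call $\mathbb T$ *tight* if $q(\mathbb T)=f(\mathbb T)$. If neither of $\mathbb T,\mathbb T'$ contains the other, then
$$f(\mathbb T\cup\mathbb T')+f(\mathbb T\cap\mathbb T')-f(\mathbb T)-f(\mathbb T')=2^{r(\mathbb T\cap\mathbb T')}\bigl(2^{r(\mathbb T\setminus\mathbb T')}-1\bigr)\bigl(2^{r(\mathbb T'\setminus\mathbb T)}-1\bigr)>0.$$
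Since $q$ is additive and dominates $f$, these two sets cannot both be tight. Each device of $\mathbb A$ lies in a tight set, since otherwise its power could be lowered. The tight sets thus form a chain
$$\emptyset=\mathbb T_0\subset\mathbb T_1\subset\dots\subset\mathbb T_h=\mathbb A.$$
We call the differences $\mathbb T_\ell\setminus\mathbb T_{\ell-1}$ the *layers* of the RB.

*Step 2: Sides.* Let $\mathbb B=\mathbb T_\ell\setminus\mathbb T_{\ell-1}$ and $\sigma=2^{r(\mathbb T_{\ell-1})}$. For $\mathbb T\subseteq\mathbb B$,
$$q(\mathbb T)=q(\mathbb T\cup\mathbb T_{\ell-1})-q(\mathbb T_{\ell-1})\ge\sigma\bigl(2^{r(\mathbb T)}-1\bigr).$$
Lemma 2, with caps $q_i/\sigma$, divides $\mathbb B$ into two *sides*.

Keep either side of each layer. Stack the kept sides in the order of the chain, each with its own feasible order. The devices kept from layers below $\mathbb B$ have total rate at most $\lg\sigma$. They therefore multiply the powers (4) needed in $\mathbb B$ by at most $\sigma$. So every choice of sides is feasible with caps $q_i$, and the resulting schedule respects (1).

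*Step 3: The forest.* Form a bipartite graph whose nodes are the devices and the layers of all RBs. Join each layer to its members. We claim that this graph has no cycle.

Suppose that $i_1,\mathbb B_1,i_2,\dots,i_d,\mathbb B_d,i_{d+1}=i_1$ is a simple cycle, and let $u_a$ be the RB of $\mathbb B_a$. Define
$$\delta_1=1,\qquad\delta_a=\delta_{a-1}\,g_{i_au_a}/g_{i_au_{a-1}}\quad(2\le a\le d).$$
For each $a$, add $\varepsilon\delta_a$ to $q_{i_au_a}$ and subtract it from $q_{i_{a+1}u_a}$. These $2d$ variables are distinct, because a device lies in at most one layer of each RB.

The total received power of every layer is unchanged, so tight sets stay tight. All other rate constraints hold for small $|\varepsilon|$. By the choice of the $\delta_a$, only the energy of $i_1$ can change, and its change is linear in $\varepsilon$. If that change is nonzero, one sign of $\varepsilon$ gives a feasible point with a smaller objective. If it is zero, both signs are feasible and $q$ is not a vertex. Both cases are contradictions, which proves the claim.

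*Step 4: Rounding.* Root each tree at a device. Every layer then has one parent device, and every device has at most one parent layer.

For (a), keep in each layer the side that contains its parent. A device can be removed only from its parent layer. It therefore loses at most one RB, and hence at most one packet. The roots lose nothing, so at most $m-1$ packets are lost.

For (b), color each root arbitrarily with one of two colors and proceed downward. In each layer, give the parent's color to the side containing the parent, and the other color to the other side. Each device is colored once. A color class meets every layer in one side, so Step 2 applies to it. ∎

**Theorem 2.** *Let $m\ge2$, $M\ge2$ and $N\ge1$. In either packet model, over instances with $m$ devices, any number of frames and $\mathrm{OPT}_J=N$, the minimum of $\mathrm{OPT}_S$ is*
$$\max\{\lceil N/2\rceil,\ N-m+1\}.$$

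*Proof.* Theorem 1 gives the lower bound. For the upper bound, let $h=\min\{\lfloor N/2\rfloor,m-1\}$ and $b=N+1$. Use $N-h$ frames of one slot. Device $1$ has a packet in every frame, and device $t+1$ has a packet in frame $t$ for $t\in[h]$. All gains are $1$, all packets need rate $\lg(1+b)$, and all batteries equal $b^2+b-1$.

Let device $1$ use power $b+1$ per packet. It spends at most $N(N+2)=b^2-1$. Let each other sender use its whole battery. Every power is at least $b$, and the powers in a shared RB sum to $(1+b)^2-1$. So (2) holds and $\mathrm{OPT}_J=N$.

Under SIC, serving two packets in one RB requires one of them to use power at least $b(1+b)$. This exceeds the battery. Hence $\mathrm{OPT}_S\le N-h$, which is the stated value. ∎

**Remark 2 (One weight per device).** The orders in Theorem 1 have the form known from [5]. By duality in (5), there are weights $w_i\ge1$ such that $q$ minimizes $\sum w_iq_{iu}/g_{iu}$ subject to the rate constraints alone. If $i'$ lies in the layer of $i$ or in a lower one, then moving a little received power from $i$ to $i'$ preserves those constraints. Hence $g_{i'u}/w_{i'}\le g_{iu}/w_i$. It thus suffices to decode by decreasing $g_{iu}/w_i$, with ties broken suitably in each RB.

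**Remark 3 (Continuous powers matter).** Suppose that powers lie on the grid $\{0,\bar e/\tau,\dots,\bar e\}$ of [1]. Take $M$ identical devices in one RB, with $2^r-1>\tau$. If two transmit, the one decoded first has a signal to interference-plus-noise ratio below $\tau$, so SIC serves at most one. Joint decoding at full power serves all $M$ when the common gain is large. No fixed grid therefore gives a ratio independent of $M$.

## V. Competitive Algorithms

In this section, packets are short and $k=1$. We put $r_i=L_i/W$. The slots arrive one at a time, each with its gains and pending packets, and the BS must decide irrevocably.

The algorithm *shortest packet first* (SPF) admits devices in one order and decodes them in another.

**Algorithm 1: SPF in slot $j$**

1. The *candidates* are the unserved devices with $g_{ij}>0$ whose windows contain $j$. Their caps are $Q_i=\bar e_ig_{ij}$.
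2. Start with $\mathbb D_j=\emptyset$ and scan the candidates by nondecreasing $r_i$. Add $i$ if $|\mathbb D_j|<M$ and $r(\mathbb D_j)+r_i\le c_i$.
3. Decode $\mathbb D_j$ by nonincreasing $Q_i$, with the received powers (4).

The running time over the frame is $O(nm\lg m)$.

**Lemma 3.** *Run the scan of line 2 with any positive caps, and let $\mathbb D$ be its output.*

*(a) The set $\mathbb D$ is feasible in every order in which $i'\prec i$ implies $Q_{i'}\le Q_i$.*

*(b) If $\mathbb O$ is a set of at most $M$ rejected candidates whose caps satisfy (2), then $|\mathbb O|\le2|\mathbb D|$.*

*Proof.* Number $\mathbb D$ as $1,\dots,h$ in scan order, and put $F_a=r_1+\dots+r_a$. The scan ensures $F_a\le c_a$.

(a) Fix $a\in\mathbb D$, and let $a'$ be the largest index in $\mathbb D$ with $a'\preceq a$. Then $a'\ge a$, so $r_{a'}\ge r_a$. Also $Q_{a'}\le Q_a$. It follows that $c_{a'}\le c_a$. The load of $a$ is at most $F_{a'}\le c_{a'}\le c_a$.

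(b) The claim is immediate if $h=M$, so assume $h<M$. By Lemma 2, it suffices to show that a set of rejected candidates that is feasible in some order has at most $h$ members. List such a set as $o_1,o_2,\dots$ in scan order. We prove by induction on $\ell$ that at least $\ell$ devices are accepted before $o_\ell$ is scanned.

Suppose that this first fails at $\ell$. Then $r_a\le r_{o_a}$ for $a<\ell$, and only $\ell-1$ devices are accepted before $o_\ell$. Let $o$ be the top device among $o_1,\dots,o_\ell$ in their feasible order. Lemma 1 gives
$$c_o\ge r_{o_1}+\dots+r_{o_\ell}\ge F_{\ell-1}+r_o.$$
When $o$ was scanned, the accepted rate was at most $F_{\ell-1}$. So $o$ was accepted, which is a contradiction. ∎

**Theorem 3.** *For short packets and one frame, SPF serves at least $\mathrm{OPT}_J/3$ devices. If the batteries are equal, then it decodes in the gain order.*

*Proof.* Lemma 3(a) shows that the schedule is valid. With equal batteries, ordering by caps is ordering by gains.

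Let $\mathbb D$ be the set of all devices served by SPF. Let $\mathbb O_j$ be the set served in slot $j$ by an optimal joint-decoding schedule. Every device in $\mathbb O_j\setminus\mathbb D$ is a rejected candidate in slot $j$, and the caps of these devices satisfy (2). By Lemma 3(b),
$$\mathrm{OPT}_J\le|\mathbb D|+\sum_j|\mathbb O_j\setminus\mathbb D|\le|\mathbb D|+2\sum_j|\mathbb D_j|=3|\mathbb D|.\qquad∎$$

The next theorem shows that the gain order alone forces this factor, and so do deterministic online decisions alone.

**Theorem 4.** *Consider short packets, one frame and equal batteries. Neither of the following can guarantee a ratio below $3$ against $\mathrm{OPT}_J$, even up to an additive constant:*

*(a) an offline algorithm using the gain order, if $M\ge3$;*

*(b) a deterministic online algorithm using any SIC orders, if $M\ge2$.*

*Proof.* All batteries equal $1$.

(a) Take one slot and three devices with
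$$(g_1,g_2,g_3)=(0.61,0.62,0.63),\qquad(2^{r_1},2^{r_2},2^{r_3})=(1.27,1.5,1.5).$$
At full power, the singletons satisfy (2). The pairs containing device $1$ have power at least $1.23$ and need $0.905$. The pair $\{2,3\}$ has power $1.25$ and needs $1.25$. The triple has power $1.86$ and needs $1.8575$. So $\mathrm{OPT}_J=3$.

In the gain order, the top device of any pair is $2$ or $3$. It needs received power at least $0.5\cdot1.27=0.635$, which it cannot reach. So $\mathrm{OPT}_G=1$.

(b) Take two slots and three devices of rate $1$ whose windows contain both slots. In the first slot, all gains are $3/2$. Any two devices satisfy (2), but SIC cannot serve two, since one would need received power $2$.

If the algorithm serves a device, give that device gain $3/2$ in the second slot and give the others gain $0$. The algorithm then serves one device, while $\mathrm{OPT}_J=3$. If it serves none, set all gains in the second slot to $0$. It then serves nothing, while $\mathrm{OPT}_J\ge2$.

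In both parts, repetition with fresh devices and disjoint windows removes any additive constant. ∎

## VI. The Gain Order in the General Case

### A. Short Packets

With unequal batteries, the order of the gains differs from the order of the caps. Several frames have a similar effect, since devices divide their batteries differently. The next lemma bounds the resulting loss in one RB. It also shows that a factor $2$ of spare power reduces this bound exponentially.

**Lemma 4.** *Let $\mathbb O$ be a set of at most $M$ devices that satisfies (2) with received powers $q_i$, and let $Q_i\ge q_i$ be caps. Let $\kappa\ge1$ be an integer, and let $\prec$ be an order in which $i'\prec i$ implies $Q_{i'}\le2^\kappa Q_i$. Put $\lambda=\lceil\lg\kappa\rceil$, and let $\beta$ be the largest size of a subset of $\mathbb O$ that is feasible in $\prec$. Then*
$$|\mathbb O|\le3(3\kappa+2\lambda+8)\beta.$$
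*If $Q_i\ge2q_i$ for all $i$, then $|\mathbb O|\le3(2\lambda+3)\beta$.*

*Proof.* Run the scan on $\mathbb O$ with caps $q_i$. By Lemma 3(b), it accepts $h\ge|\mathbb O|/3$ devices. Number them $1,\dots,h$ in scan order, and put $F_a=r_1+\dots+r_a$, with $F_0=0$.

From now on, ceilings refer to the caps $Q_i$. We have $c_a\ge F_a$, and $c_a\ge F_a+1$ if $Q_a\ge2q_a$. If $a<a'$ and $a'\prec a$, then
$$c_a\ \ge\ c_{a'}-\kappa+\lg\frac{1-2^{-r_{a'}}}{1-2^{-r_a}}\ \ge\ c_{a'}-\kappa. \tag{6}$$

*Devices with $F_a>1$.* We cover these by $2\lambda+2$ feasible sets.

- The set $\mathbb H=\{a:F_{a-1}\ge\kappa\}$ is feasible. Indeed, take $a\in\mathbb H$, and let $a'$ be the largest index in $\mathbb H$ with $a'\preceq a$. The indices preceding $\mathbb H$ have total rate at least $\kappa$. So the load of $a$ in $\mathbb H$ is at most $F_{a'}-\kappa\le c_{a'}-\kappa\le c_a$.
- For each $\ell=0,\dots,\lambda$, at most one device has $F_{a-1}<2^\ell<F_a$. It is feasible alone.
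- For each $\ell=0,\dots,\lambda-1$, consider the devices with $2^\ell\le F_{a-1}$ and $F_a\le2^{\ell+1}$. Their total rate is at most $2^\ell$, and their ceilings exceed $2^\ell$. They are feasible in every order.

Since $2^\lambda\ge\kappa$, every device with $F_a>1$ lies in one of these sets.

*Devices with $F_a\le1$.* Call this set $\mathbb Y$. If $Q_i\ge2q_i$ for all $i$, then all ceilings exceed $1$ and $\mathbb Y$ is feasible. This proves the second claim.

In general, divide $\mathbb Y$ into *classes* according to $\lfloor\lg r_a\rfloor$. Retain the classes whose indices have a fixed residue modulo $\kappa+2$, choosing the residue that covers the most devices. From each retained class of size $\nu\ge1$, select the last $\lceil\nu/3\rceil$ devices. At least $|\mathbb Y|/(3\kappa+6)$ devices are selected. We show that they form a feasible set.

Let $a'$ be selected from a class of size $\nu$ with rates in $[x,2x)$. The other selected devices of this class have total rate at most
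$$2x(\lceil\nu/3\rceil-1)\le x(\nu-\lceil\nu/3\rceil).$$
This is at most the total rate of the unselected devices of the class, all of which precede $a'$. Hence the selected devices in this class and in lower classes have total rate at most $F_{a'}\le c_{a'}$.

Now fix a selected device $a$. If no selected device of a higher class is below $a$, then this bound with $a'=a$ shows that its load is at most $c_a$.

Otherwise, take a selected $a'\prec a$ of the highest possible class. The load of $a$ is at most $c_{a'}$, and $r_{a'}>2^{\kappa+1}r_a$. Since $r/2\le1-2^{-r}\le r$ on $[0,1]$, the logarithm in (6) is at least $\kappa$. So $c_{a'}\le c_a$, as required.

Thus $|\mathbb Y|\le(3\kappa+6)\beta$, and the first claim follows. ∎

**Theorem 5.** *For short packets, group size $M$, $k$ frames and battery ratio at most $\Delta$, the supremum of $\mathrm{OPT}_J/\mathrm{OPT}_G$ over instances with any number of devices is*
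$$\Theta\bigl(\min\{M,\ 1+\lg\Delta+\lg\lg 2k\}\bigr).$$
*The same holds for $\mathrm{OPT}_S/\mathrm{OPT}_G$.*

*Proof.* We prove the upper bound for $\mathrm{OPT}_J$ and the lower bounds for $\mathrm{OPT}_S$.

*Upper bound.* Fix a joint-decoding schedule serving $N$ packets. Keeping one packet in each used RB gives $\mathrm{OPT}_G\ge N/M$. For the other bound, call a device *light* if at most three of its packets are served, and *heavy* otherwise.

Suppose that light devices own at least $N/2$ served packets. Keep one from each such owner, which leaves at least $N/6$ packets. Give each kept packet the cap $\bar e_ig_{iu}$. In every RB, the gain order satisfies Lemma 4 with $\kappa=1+\lceil\lg\Delta\rceil$. So $N=O(1+\lg\Delta)\,\mathrm{OPT}_G$.

Otherwise, heavy devices own at least $N/2$ served packets. From a heavy device with $\nu$ served packets, keep the $\lfloor\nu/4\rfloor\ge\nu/7$ that use the least power. At least $N/14$ packets remain, and those of device $i$ use total power at most $\bar e_i/4$.

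Allow a kept packet of power $p$ to use power up to $2p+\bar e_i/(2k)$. A device has at most $k$ packets, so these allowances respect its battery. Each allowance lies in $[\bar e_i/(2k),\bar e_i]$. The second part of Lemma 4 thus applies in every RB, with $\kappa=\lceil\lg(2k\Delta)\rceil$. So $N=O(1+\lg\lg(2k\Delta))\,\mathrm{OPT}_G$. Both cases give the stated bound.

*Lower bound in $\Delta$.* Let $h$ be an integer with $1\le h\le\min\{M,\lg\Delta-2\}$. Use one RB and $h$ devices, with gains $2\ge g_1>\dots>g_h\ge1$ and rates $r_a=2^{a-h-1}$. The partial sums satisfy $F_{a-1}<r_a$ and $F_h<1$. Set
$$\bar e_a=(2^{r_a}-1)2^{F_{a-1}}/g_a.$$
These batteries lie in $[2^{-h-2},1]$, so their ratio is at most $\Delta$.

The order $1\prec\dots\prec h$ serves all devices. In the gain order, if $a<a'$ are both served, then $a$ needs received power at least $(2^{r_a}-1)2^{r_{a'}}>\bar e_ag_a$. Hence $\mathrm{OPT}_S/\mathrm{OPT}_G=h$.

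*Lower bound in $k$.* Let $1\le h\le M$ be an integer with $2^{h+1}\le\lg k$. Put $r_a=2^a$, so that $F_a=2^{a+1}-2$. Use $k_0=2^{F_h}\le k$ frames of one slot, and let every battery equal $k_0$.

For each $a\in[h]$, there are $2^{F_a}$ devices of *type* $a$, with gain $g_a$ as above. Each has $k_02^{-F_a}$ packets of rate $r_a$. We arrange them so that every frame has exactly one packet of each type.

In the order $1\prec\dots\prec h$ of the types, a packet of type $a$ needs power at most $2^{F_a}$. So $\mathrm{OPT}_S=hk_0$.

In the gain order, call a served packet *expensive* if a packet of a higher type is served in the same RB. By (4), an expensive packet of type $a$ needs power at least
$$(2^{r_a}-1)2^{r_{a+1}}/2\ge2^{r_a+r_{a+1}-2}=2^{F_a+2^a}.$$
The batteries of type $a$ sum to $k_02^{F_a}$, so there are at most $k_02^{-2^a}$ such packets. Each RB serves at most one packet that is not expensive. Therefore
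$$\mathrm{OPT}_G\le k_0\Bigl(1+\sum_{a\ge1}2^{-2^a}\Bigr)\le\tfrac32k_0,$$
and the ratio is at least $2h/3$.

Take the largest admissible $h$ in each construction. Together with the trivial bound $1$, this gives the lower bound. ∎

### B. Split Packets

When packets can be split, neither equal batteries nor small groups limit the loss.

**Theorem 6.** *For split packets, $m\ge2$ devices and $M\ge2$, the maximum of $\mathrm{OPT}_J/\mathrm{OPT}_G$ is $m$. Some instance with one frame and equal batteries has $\mathrm{OPT}_S=m$ and $\mathrm{OPT}_G=1$.*

*Proof.* In a joint-decoding schedule, some device owns at least a $1/m$ fraction of the served packets. Serving only this device gives the upper bound.

For the construction, we measure rates in nats. Define
$$x_0=0,\qquad x_a=m(x_{a-1}+2),\qquad\theta_a=e^{x_a},$$
and, for $a\in[m]$,
$$g_a=(2m-a)\theta_m,\qquad\gamma_a=g_a/\theta_a\ge m.$$
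Every pair of devices has one *shared* slot, in which each member $a$ has gain $g_a$. Device $a$ also has $\lceil\gamma_a^2\rceil$ *private* slots of gain $\gamma_a$. All other gains are $0$, all windows are the whole frame, and all batteries are $1$. The packet of device $a$ needs total rate
$$y_a=\gamma_a-1+(m-1)(x_a-x_{a-1}-2).$$

Energy $p\le1$ in the private slots yields rate at most $\gamma_ap$. Spread evenly, it yields at least $\gamma_ap-1$, because $\ln(1+z)\ge z-z^2/2$.

Suppose that device $a$ has received power $q$ and interference $I$ in a shared slot. It spends energy $q/(\gamma_a\theta_a)$ there. Define its *profit* in that slot as
$$U=\ln\Bigl(1+\frac q{1+I}\Bigr)-\frac q{\theta_a}.$$
Its total rate is at most $\gamma_a+\sum U$, where the sum is over its $m-1$ shared slots. It can obtain at least $\gamma_a-1+\sum U$ by spreading its remaining energy over its private slots. Moreover,
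$$U\le\ln(\theta_a+q)-q/\theta_a\le x_a,\qquad\text{and}\qquad U\le0\ \text{ if }I\ge\theta_a. \tag{7}$$

First use the order $1\prec\dots\prec m$, with $q=\theta_a$ in every shared slot of device $a$. This costs energy $(m-1)/\gamma_a<1$. Since $I\le\theta_{a-1}$, each profit is at least
$$\ln\frac{\theta_a}{2\theta_{a-1}}-1\ge x_a-x_{a-1}-2.$$
Every device therefore reaches rate $y_a$, and $\mathrm{OPT}_S=m$.

Now suppose that device $a$ is served in the gain order. Its profits sum to at least $y_a-\gamma_a$, and each is at most $x_a$. So each satisfies
$$U\ge x_a-(m-1)(x_{a-1}+2)-1=x_{a-1}+1.$$
In each of its shared slots, it follows that $q\ge e\,\theta_{a-1}-1\ge\theta_{a-1}$. By (7), it also follows that $I<\theta_a$.

If $a<a'$ are both served, then $g_a>g_{a'}$, so $a$ is decoded first in their shared slot. Its interference there is at least $\theta_{a'-1}\ge\theta_a$, which is a contradiction. Hence $\mathrm{OPT}_G=1$. ∎

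## VII. Conclusion

We compared the receiver used in GPA with joint decoding, for a single antenna and continuous powers. Successive decoding itself costs an offline scheduler at most one packet per device, whatever the number of frames. The gain order costs more. For short packets it costs a factor $3$ with one frame, equal batteries and $M\ge3$. Until it reaches the order of $M$, this factor grows logarithmically with the battery ratio and doubly logarithmically with the horizon. For split packets and $M\ge2$, it is $m$.

These are worst-case results, and the instance of Theorem 6 uses very large gains and very many slots. The price of the gain order for split packets with bounded gains remains open, as does the case of several receive antennas.
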